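# A Short Proof of the Consistency of Leave-$n_v$-Out Cross-Validation in Linear Models

Claude

*Autonomous unpublished manuscript*

Shao (1993) proved that balanced incomplete cross-validation selects the smallest correct linear model with probability tending to 1 when the number $n_v$ of validation observations satisfies $n_v/n\to1$ and $n-n_v\to\infty$. His setting has a fixed number of deterministic predictors, iid errors with finite variance, a well-conditioned design, and splits whose two parts have nearly equal average information matrices. This article gives a short proof of the whole theorem in that setting, including its expansions of the criterion. The key observation is that the average of the hat matrices of the construction samples has trace equal to the model dimension and no eigenvalue above $1-n_v/n$. Correct and incorrect models are handled together, and neither a deletion formula nor the balance of pairs of observations is needed. A few more lines give Shao's theorem on Monte Carlo cross-validation, with his condition on the number $b$ of splits relaxed to $b\to\infty$.

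KEY WORDS: Balanced splits; Consistency; Hat matrix; Monte Carlo; Quadratic form; Variable selection.

## 1. INTRODUCTION

In cross-validation each candidate model is fitted to $n_c$ of the $n$ observations and scored on the other $n_v=n-n_c$. The scores are averaged over a collection of splits, and the model with the lowest average is chosen. The method goes back to Allen (1974), Stone (1974), and Geisser (1975), and is surveyed by Arlot and Celisse (2010).

For linear models with a fixed number of predictors, Shao (1993) showed that the choice $n_v=1$ retains superfluous predictors with a probability that does not vanish. His main result, Theorem 1, states that under regularity conditions on the design this defect disappears if $n_v/n\to1$, $n_c\to\infty$, and the validation sets form a balanced incomplete block design. His Theorem 2 treats randomly drawn splits, which had been considered by Picard and Cook (1984).

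Shao's proof begins with a deletion formula, which expresses the validation residuals through the full-sample residuals and the inverse of an $n_v\times n_v$ matrix. An auxiliary matrix separates the criterion into a leading term and a remainder. The leading term is evaluated by counting pairs of observations, and the remainder is bounded by a chain of matrix approximations. Random splits require a further decomposition and three variance calculations.

The proof given here works in the construction sample. By Pythagoras' theorem, the error of the fitted mean there is a bias term plus a quadratic form in the construction hat matrix. The assumed similarity of the two samples carries this identity over to the validation sample. Averaging over splits then averages the hat matrices, which preserves their trace and makes every eigenvalue small. A law of large numbers finishes the argument. The result is one expansion, valid for all models, from which both of Shao's theorems follow.

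Several related results should be mentioned. Zhang (1993) studied multifold cross-validation with a fixed splitting ratio, and Shao (1997) placed the method in a general theory of selection criteria. Yang (2007) proved consistency for comparing general regression procedures by a single split or by voting over splits, with random predictors and conditions on the $L_4$ and supremum norms of the estimation errors. Bousselmi and Ciuperca (2026) treated a single split in expectile regression. The single-split and voting theorems do not give Shao's expansion of the averaged criterion.

Some ingredients below are standard. Separating a validation score into noise, estimation error, and a cross term controlled by conditioning is the usual treatment of a single split; see Yang (2007). The truncation in Section A.1 is the classical proof of the weak law for weighted sums (Pruitt 1966). Averages of subsample smoothing matrices occur, for another purpose, in work on ensembles (Du, Patil, and Kuchibhotla 2023). The contribution of this article is to reduce Shao's theorems to an eigenvalue bound for the averaged hat matrix, a reduction I have not seen elsewhere. None of the works just cited is needed to check the proofs.

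## 2. LINEAR MODELS AND THEIR PREDICTION ERRORS

Let

$$
y=X\beta+e, \tag{2.1}
$$

where $X$ is a nonrandom $n\times p$ matrix with rows $x_i'$, and $p$ and $\beta$ are fixed. The errors $e_1,e_2,\ldots$ are iid with mean 0 and variance $\sigma^2\in(0,\infty)$. No higher moment is assumed.

A nonempty set $\alpha\subset\{1,\ldots,p\}$ with $d_\alpha$ elements defines the model $\mathcal M_\alpha$. Its coefficients range over the space $V_\alpha$ of $p$-vectors that vanish outside $\alpha$. In Shao's terminology, $\mathcal M_\alpha$ belongs to Category II if $\beta\in V_\alpha$ and to Category I otherwise. A model is *optimal* if it has the least dimension in Category II. There is exactly one optimal model when $\beta\ne0$.

The squared bias of $\mathcal M_\alpha$ is

$$
\Delta_{\alpha,n}=\min_{\gamma\in V_\alpha}n^{-1}\|X(\beta-\gamma)\|^2, \tag{2.2}
$$

which is 0 in Category II. The full-sample least squares fit has expected squared prediction error $\sigma^2+\Delta_{\alpha,n}+d_\alpha\sigma^2/n$. As Shao explained, cross-validation aims at the corresponding quantity for a sample of size $n_c$. Accordingly, put

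$$
L_{\alpha,n}=\Delta_{\alpha,n}+d_\alpha\sigma^2/n_c. \tag{2.3}
$$

With $M=X'X/n$, the conditions on the design are

$$
0<\liminf_{n\to\infty}\lambda_{\min}(M)\le\limsup_{n\to\infty}\lambda_{\max}(M)<\infty \tag{2.4}
$$

and

$$
\liminf_{n\to\infty}\Delta_{\alpha,n}>0\quad\text{for every model in Category I}. \tag{2.5}
$$

## 3. THE CROSS-VALIDATION CRITERION: MOTIVATION AND RESULTS

Let $\mathcal S$ be a list of $b$ validation sets $s\subset\{1,\ldots,n\}$, each of size $n_v$, and let "ave" denote the average over this list. Throughout, $t$ is the complement of $s$, that is, the construction set. A subscript $s$ or $t$ on $X$, $y$, or $e$ means that the rows outside that set are replaced by zeros.

Let $\hat\beta_{\alpha,s}$ minimize $\|y_t-X_t\gamma\|$ over $\gamma\in V_\alpha$, taking the shortest minimizer if there are several. The selected model minimizes

$$
\hat\Gamma_{\alpha,n}=\operatorname{ave}\ n_v^{-1}\|y_s-X_s\hat\beta_{\alpha,s}\|^2. \tag{3.1}
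$$

Write $M_s=X_s'X_s/n_v$ and $M_t=X_t'X_t/n_c$. The conditions on the splits are

$$
\eta_n=\max_{s\in\mathcal S}\|M_s-M_t\|\to0 \tag{3.2}
$$

and

$$
n_v/n\to1,\qquad n_c\to\infty. \tag{3.3}
$$

The norm in (3.2) is the operator norm; since $p$ is fixed, any other gives the same condition. Conditions (2.4), (2.5), (3.2), and (3.3) are those numbered (3.3), (2.5), (3.11), and (3.12) by Shao.

### 3.1 The Averaged Hat Matrix

Let $H_{\alpha,s}$ be the orthogonal projection of $\mathbb R^n$ onto $\{X_t\gamma:\gamma\in V_\alpha\}$. This is the hat matrix of the construction sample, padded with zeros. Define

$$
\bar H_\alpha=\operatorname{ave}H_{\alpha,s},\qquad N_n=\operatorname{ave}\ n_v^{-1}\|e_s\|^2. \tag{3.4}
$$

The noise term $N_n$ is common to all models and so has no effect on the selection.

On one split, estimating the coefficients costs about $e'H_{\alpha,s}e/n_c$. The numerator has mean $d_\alpha\sigma^2$ but need not be close to it; for normal errors it is distributed as $\sigma^2\chi^2(d_\alpha)$. The averaged numerator $e'\bar H_\alpha e$ has the same mean, and it does concentrate if the trace of $\bar H_\alpha$ is spread over many small eigenvalues. The following result makes this precise.

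**Proposition 1.** *Let the lists $\mathcal S$ be nonrandom, and assume (2.4), (3.2), and (3.3). For any model such that*

$$
\operatorname{tr}(\bar H_\alpha^2)\to0, \tag{3.5}
$$

*the criterion satisfies*

$$
\hat\Gamma_{\alpha,n}=N_n+[1+o_p(1)]\,L_{\alpha,n}. \tag{3.6}
$$

All proofs are in the Appendix.

### 3.2 The Balanced CV($n_v$) Method

Call $\mathcal S$ *balanced* if all observations belong to equally many of its sets. Every balanced incomplete block design has this property.

**Theorem 1.** *Let the lists $\mathcal S$ be nonrandom and balanced, and assume (2.4), (2.5), (3.2), and (3.3). Then (3.6) holds for every model, with $N_n=n^{-1}e'e$. In particular:*

*(a) For a model in Category I,*

$$
\hat\Gamma_{\alpha,n}=n^{-1}e'e+\Delta_{\alpha,n}+o_p(1). \tag{3.7}
$$

*(b) For a model in Category II,*

$$
\hat\Gamma_{\alpha,n}=n^{-1}e'e+n_c^{-1}d_\alpha\sigma^2+o_p(n_c^{-1}). \tag{3.8}
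$$

*(c) The probability that the selected model is optimal tends to 1.*

This contains Shao's Theorem 1. His version of (3.7) has an additional term $R_n\ge0$, which can therefore be taken to be 0.

The reason for the theorem is that $H_{\alpha,s}$ is a projection involving only the coordinates in $t$, and each coordinate lies in a fraction $n_c/n$ of the construction sets. No eigenvalue of $\bar H_\alpha$ can then exceed $n_c/n$, so $n_v/n\to1$ gives (3.5).

### 3.3 The Monte Carlo CV($n_v$) Method

Now let the $b$ validation sets be drawn uniformly from all subsets of size $n_v$, with or without replacement, and independently of $e$. Probabilities refer to the errors and the draws jointly.

**Theorem 2.** *Assume (2.4), (2.5), and (3.3), and suppose that $\eta_n=o_p(1)$ and $b\to\infty$. Then (3.6) holds for every model, and conclusions (a), (b), and (c) of Theorem 1 hold with $N_n$ in place of $n^{-1}e'e$.*

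This contains Shao's Theorem 2, which requires $b\,n_c^2/n^2\to\infty$. For his choice $n_c\approx n^{3/4}$, that condition asks for $b/n^{1/2}\to\infty$. Here $b$ may diverge arbitrarily slowly.

## 4. FURTHER DISCUSSIONS

### 4.1 Two Conditions That Are Not Used

Shao also assumed that all pairs of observations belong to equally many validation sets, which forces $b\ge n$. Without this assumption much shorter lists are allowed. For example, if $n=Kn_c$, divide the data into $K$ equal groups and let each serve once as the construction set. This list is balanced and has only $K$ members. Under (2.4) and (2.5), Theorem 1 applies to it if $K\to\infty$, $n_c\to\infty$, and (3.2) holds.

He assumed in addition that the largest leverage tends to 0. Omitting this condition from Theorem 1 gains no generality, because it follows from the others. Each $i$ lies in some construction set, so (A.1) below gives $x_i'(X'X)^{-1}x_i\le[1+o(1)]\,n_c/n$ uniformly in $i$.

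### 4.2 Selection Among Incorrect Models

To compare models that all lie in Category I, Shao needed $R_n=o_p(1)$, which he verified under a further bound on $\max_i\|x_i\|^2$. No further bound is needed. By (3.6), under the conditions of either theorem, the model selected from any fixed class attains the minimum of $L_{\alpha,n}$ over that class up to a factor $1+o_p(1)$.

## APPENDIX: PROOFS

### A.1 Proof of Proposition 1

Fix $\alpha$ and abbreviate the notation to $d$, $V$, $\Delta$, $L$, $\hat\beta_s$, $H_s$, and $\bar H$. For nonnegative quantities, write $f\simeq g$ if $|f-g|\le\epsilon_n g$ for all large $n$, where $\epsilon_n\to0$ is nonrandom and the same for all splits and all values of the arguments. This relation is symmetric and transitive, and it is preserved by sums, averages, minima, and expectations.

Since $M$ is a convex combination of $M_s$ and $M_t$, both lie within $\eta_n$ of $M$. By (2.4) and (3.2), therefore,

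$$
n_v^{-1}\|X_su\|^2\simeq n^{-1}\|Xu\|^2\simeq n_c^{-1}\|X_tu\|^2,\qquad u\in\mathbb R^p. \tag{A.1}
$$

In particular, for large $n$ every $X_t$ has rank $p$, so that $\operatorname{tr}H_s=\operatorname{tr}\bar H=d$.

Put $u_s=\beta-\hat\beta_s$. The vector of validation residuals is $e_s+X_su_s$, and hence

$$
\hat\Gamma_{\alpha,n}=N_n+\operatorname{ave}D_s+\operatorname{ave}C_s,\qquad
D_s=\frac{\|X_su_s\|^2}{n_v},\quad C_s=\frac{2e_s'X_su_s}{n_v}. \tag{A.2}
$$

*The term $D_s$.* The fitted vector in the construction sample is $X_t\hat\beta_s=H_s(X_t\beta+e)$. Thus $X_tu_s=(I-H_s)X_t\beta-H_se$, and the two summands are orthogonal. It follows that

$$
\|X_tu_s\|^2=\min_{\gamma\in V}\|X_t(\beta-\gamma)\|^2+e'H_se.
$$

Divide by $n_c$ and apply (A.1) to the left side and to the minimum. This gives

$$
D_s\simeq\Delta+e'H_se/n_c. \tag{A.3}
$$

*The term $C_s$.* Taking expectations in (A.3) shows that $ED_s\simeq L$. The vector $u_s$ is a function of $e_t$ and so is independent of $e_s$. Since also $\sigma^2\le n_cL$,

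$$
EC_s^2=\frac{4\sigma^2}{n_v}ED_s\simeq\frac{4\sigma^2L}{n_v}\le\frac{4n_c}{n_v}L^2.
$$

Therefore $E|\operatorname{ave}C_s|\le\max_s(EC_s^2)^{1/2}=o(L)$ by (3.3). Combining this with (A.2) and (A.3), we obtain

$$
\hat\Gamma_{\alpha,n}=N_n+[1+o_p(1)]\,(\Delta+e'\bar He/n_c)+o_p(L). \tag{A.4}
$$

*The quadratic form.* It remains to show that $e'\bar He\to d\sigma^2$ in probability. Let $h_{ij}$ be the entries of $\bar H$. Then $h_{ii}\ge0$, $\sum_ih_{ii}=d$, and $\sum_{i,j}h_{ij}^2=\operatorname{tr}(\bar H^2)$. Write

$$
e'\bar He-d\sigma^2=\sum_{i\ne j}h_{ij}e_ie_j+\sum_ih_{ii}(e_i^2-\sigma^2).
$$

The first sum has second moment at most $2\sigma^4\operatorname{tr}(\bar H^2)$. In the second sum, fix $T>0$, split $e_i^2$ into $e_i^21\{e_i^2\le T\}$ and $e_i^21\{e_i^2>T\}$, and center each part. The bounded parts give a sum with second moment at most $T^2\operatorname{tr}(\bar H^2)$. The other parts give a sum with mean absolute value at most $2d\,E[e_1^21\{e_1^2>T\}]$. By (3.5),

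$$
\limsup_{n\to\infty}E|e'\bar He-d\sigma^2|\le2d\,E[e_1^21\{e_1^2>T\}],
$$

and the right side tends to 0 as $T\to\infty$. Substitution in (A.4) yields (3.6). ∎

### A.2 Proof of Theorem 1

In a balanced list each observation belongs to a fraction $n_v/n$ of the validation sets and a fraction $n_c/n$ of the construction sets. The first fact gives $N_n=n^{-1}e'e$. For $z\in\mathbb R^n$ we have $z'H_sz=\|H_sz\|^2\le\sum_{i\in t}z_i^2$, so the second fact gives $z'\bar Hz\le(n_c/n)\|z\|^2$. The eigenvalues of $\bar H$ thus lie in $[0,n_c/n]$ and sum to at most $d$. Hence

$$
\operatorname{tr}(\bar H^2)\le d\,n_c/n\to0, \tag{A.5}
$$

and Proposition 1 gives (3.6) for every model.

Conclusion (a) follows because $\Delta_{\alpha,n}\le\beta'M\beta=O(1)$ and $n_c\to\infty$. Conclusion (b) is the case $\Delta_{\alpha,n}=0$.

For (c), let $\alpha_*$ index an optimal model and $\alpha$ a nonoptimal one. Then $L_{\alpha,n}\ge(1+1/p)L_{\alpha_*,n}$ for large $n$. In Category II this holds because $d_\alpha\ge d_{\alpha_*}+1$, and in Category I it follows from (2.5) and $L_{\alpha_*,n}\to0$. By (3.6), $P(\hat\Gamma_{\alpha,n}>\hat\Gamma_{\alpha_*,n})\to1$. There are finitely many models, so (c) follows. ∎

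### A.3 Proof of Theorem 2

Fix $\alpha$, and let $H_0$ be the average of $H_s$ over all subsets of size $n_v$. That list is balanced, and the inequality in (A.5) used nothing else, so $\operatorname{tr}(H_0^2)\le d\,n_c/n$.

With or without replacement, the variance of a mean of $b$ draws is at most $1/b$ times the second moment of one draw. Shao applied this bound to quadratic forms in the errors. Applying it instead to each entry of $\bar H$ and summing gives

$$
E\operatorname{tr}(\bar H^2)\le\operatorname{tr}(H_0^2)+b^{-1}E\operatorname{tr}(H_s^2)\le d\left(\frac{n_c}{n}+\frac1b\right)\to0.
$$

Consequently there are constants $\delta_n\to0$ such that, with probability tending to 1, the list drawn satisfies $\eta_n\le\delta_n$ and $\operatorname{tr}(\bar H^2)\le\delta_n$.

Fix $\epsilon>0$. For each large $n$, among the finitely many lists satisfying these two inequalities, choose one that maximizes $P(|\hat\Gamma_{\alpha,n}-N_n-L|>\epsilon L)$. Proposition 1, applied to this nonrandom sequence of lists, shows that the maximum tends to 0. Since the draws are independent of $e$, (3.6) holds under the joint distribution. Conclusions (a), (b), and (c) follow from (3.6) as in Section A.2. ∎

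## REFERENCES

Allen, D. M. (1974), "The Relationship Between Variable Selection and Data Augmentation and a Method for Prediction," *Technometrics*, 16, 125–127.

Arlot, S., and Celisse, A. (2010), "A Survey of Cross-Validation Procedures for Model Selection," *Statistics Surveys*, 4, 40–79.

Bousselmi, B., and Ciuperca, G. (2026), "Model Selection by Cross-Validation in an Expectile Linear Regression," arXiv:2601.09874.

Du, J.-H., Patil, P., and Kuchibhotla, A. K. (2023), "Subsample Ridge Ensembles: Equivalences and Generalized Cross-Validation," arXiv:2304.13016.

Geisser, S. (1975), "The Predictive Sample Reuse Method With Applications," *Journal of the American Statistical Association*, 70, 320–328.

Picard, R. R., and Cook, R. D. (1984), "Cross-Validation of Regression Models," *Journal of the American Statistical Association*, 79, 575–583.

Pruitt, W. E. (1966), "Summability of Independent Random Variables," *Journal of Mathematics and Mechanics*, 15, 769–776.

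Shao, J. (1993), "Linear Model Selection by Cross-Validation," *Journal of the American Statistical Association*, 88, 486–494.

Shao, J. (1997), "An Asymptotic Theory for Linear Model Selection" (with discussion), *Statistica Sinica*, 7, 221–264.

Stone, M. (1974), "Cross-Validatory Choice and Assessment of Statistical Predictions," *Journal of the Royal Statistical Society*, Ser. B, 36, 111–147.

Yang, Y. (2007), "Consistency of Cross Validation for Comparing Regression Procedures," *The Annals of Statistics*, 35, 2450–2473.

Zhang, P. (1993), "Model Selection Via Multifold Cross Validation," *The Annals of Statistics*, 21, 299–313.
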